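# A Volume Proof of Convergence of an Outer Approximation Method for Minimizing a Product of Positive Convex Functions on a Compact Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno, Yajima and Konno gave an outer approximation method for minimizing a product of $p$ positive convex functions on a compact convex set. We reprove its convergence theorem for both positive and zero tolerance. Each iterate that is cut off spans a box with its radial projection onto the feasible region. These boxes are disjoint, and the volume of each is exactly the $p$th power of the relative gap between the bounds at that iteration. Hence the gaps are $p$th power summable, and the theorem follows. For a positive tolerance, the same inequality gives an explicit bound on the number of cuts.

**Key words.** Global optimization, convex multiplicative programming, outer approximation method, convergence proof.

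## 1. Introduction

Our aim is a short convergence proof for the algorithm of Kuno, Yajima and Konno [8], which solves

$$
(\mathrm P)\quad\left|\begin{array}{ll}\text{minimize}& g_0(x)=\prod_{j=1}^p f_j(x)\\ \text{subject to}& x\in X.\end{array}\right. \tag{1.1}
$$

Here $X\subset R^n$ is a nonempty compact convex set, and the functions $f_j:R^n\to R$ are convex and positive on $X$. As in [8], positivity loses nothing against nonnegativity, since a zero of any factor in $X$ solves (P). Problems of this form arise in portfolio selection, chip design and multicriteria optimization; see [8].

Parametric methods for two factors appeared in [6, 7]. In [8], (P) is converted into a master problem in $p$ weights, which is solved by cutting planes. The main result there, Theorem 3.2, asserts finite termination with a relative error bound when the tolerance is positive, and optimality of all accumulation points when it is zero. Its proof follows the general scheme of [4]: it extracts a convergent subsequence, forms a limiting cut, and reaches a contradiction. Another route is Kelley's argument [5], which also covers supporting hyperplane methods [11]. It uses a uniform bound on the normals of the cuts to turn a fixed violation into a fixed distance between iterates.

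The closest precedents for our proof concern other algorithms. Tuy [12] proves convergence of the polyblock method from the fact that later iterates avoid an orthant removed earlier. Ararat, Ulus and Umer [1] prove finiteness of a vector optimization algorithm by placing disjoint balls of equal volume at the iterates. Rashwan [10] bounds the number of polyblock iterations by disjoint boxes of equal volume. The idea of packing disjoint sets is therefore not new.

What we add is a choice of boxes that needs no estimate. We use the whole box between an iterate and its radial projection, instead of a set whose size is tuned to a tolerance. Its volume is exactly the $p$th power of the quantity to be driven to zero. Thus a single inequality handles positive and zero tolerance together, with no limiting cut, no bound on the normals and no separation radius.

Section 2 derives the master problem from the arithmetic–geometric mean inequality, in place of the Kuhn–Tucker conditions used in [8]. Section 3 states the algorithm and proves the theorem. No result of [8] is assumed. Section 4, which the proof does not need, bounds the number of cuts.

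## 2. Reduction to the Master Problem

Inequalities between vectors, including strict ones, are componentwise. Write $f=(f_1,\dots,f_p)^t$, and let $\gamma(a)=(\prod_{j=1}^p a_j)^{1/p}$ for $a>0$ in $R^p$. The arithmetic–geometric mean inequality, applied to the numbers $a_jb_j$, reads

$$
a^tb\ \ge\ p\,\gamma(a)\gamma(b),\qquad a,b>0. \tag{2.1}
$$

Its use to express a geometric mean as a minimum of linear functions is classical [2].

Finite convex functions are continuous, so $f(X)$ is compact and we may define

$$
h(\xi)=\min\{\xi^tf(x)\mid x\in X\}. \tag{2.2}
$$

This function is positive for $\xi>0$ and satisfies $h(\lambda\xi)=\lambda h(\xi)$ for $\lambda>0$. It is continuous, being a minimum of linear functions with bounded coefficients. The master problem of [8] is

$$
(\mathrm{MP})\quad\left|\begin{array}{ll}\text{minimize}& h(\xi)\\ \text{subject to}& \xi\in\Xi=\{\xi>0\mid\gamma(\xi)\ge1\}.\end{array}\right. \tag{2.3}
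$$

Let $x^j$ minimize $f_j$ on $X$. The initial box of [8] is $\Xi_0=\{\xi\mid\underline\xi\le\xi\le\bar\xi\}$, where

$$
\bar\xi_j=\frac{\min_l\gamma(f(x^l))}{f_j(x^j)},\qquad \underline\xi_j=\frac1{\prod_{l\ne j}\bar\xi_l}>0,\qquad j=1,\dots,p. \tag{2.4}
$$

The following statement corresponds to Theorem 2.1 and Corollary 2.2 of [8].

**THEOREM 2.1.** *Let $x^*$ solve* (P), *and put $\mu=\gamma(f(x^*))$ and $\xi_j^*=\mu/f_j(x^*)$. Then $\xi^*$ solves* (MP), *$h(\xi^*)=p\mu$, and $\xi^*\in\Xi_0$.*

*Proof.* We have $\gamma(\xi^*)=1$ and $h(\xi^*)\le(\xi^*)^tf(x^*)=p\mu$. By (2.1), $\xi^tf(x)\ge p\gamma(f(x))\ge p\mu$ for all $\xi\in\Xi$ and $x\in X$. This proves the first two assertions.

Since $\mu\le\gamma(f(x^l))$ for all $l$ and $f_j(x^*)\ge f_j(x^j)$, we have $\xi^*\le\bar\xi$. Consequently $\xi_j^*=1/\prod_{l\ne j}\xi_l^*\ge\underline\xi_j$. □

## 3. Convergence of the Outer Approximation Algorithm

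For an iterate $\xi^k>0$, put

$$
\gamma_k=\gamma(\xi^k),\qquad \eta^k=\xi^k/\gamma_k,\qquad L_k=\Big\{\xi\in R^p\ \Big|\ \sum_{j=1}^p\xi_j/\eta^k_j\ge p\Big\}. \tag{3.1}
$$

Thus $\gamma(\eta^k)=1$, and $\eta^k$ is the radial projection of $\xi^k$ onto the boundary of $\Xi$. The half-space $L_k$ is the cut of [8]. (The sum under the radical in formula (3.9) of [8] is to be read as a product, as in formula (3.15) there.)

Fix a tolerance $0\le\epsilon<1$.

**ALGORITHM OAM** [8]

*Step 0.* Start with $k=0$ and the box $\Xi_0$.

*Step 1.* Choose any minimizer $\xi^k$ of $h$ on $\Xi_k$.

*Step 2.* If $\gamma_k^p\ge1-\epsilon$, stop and return $\xi^\epsilon=\eta^k$. If not, set $\Xi_{k+1}=\Xi_k\cap L_k$, increase $k$ by one, and go to Step 1.

The first lemma is the pair of bounds in Lemma 3.1 of [8]. It shows that their relative gap is $1-\gamma_k$.

**LEMMA 3.1.** *Step 1 can always be carried out, and*

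$$
\gamma_kh(\eta^k)=h(\xi^k)\le h(\xi^*)\le h(\eta^k). \tag{3.2}
$$

*Proof.* By (2.1) with $a=\xi^*$ and $b_j=1/\eta_j^k$, every cut contains $\xi^*$. So each compact set $\Xi_k$ contains $\xi^*$. Hence $\xi^k$ exists and $h(\xi^k)\le h(\xi^*)$. The equality in (3.2) is homogeneity, and the last inequality holds because $\eta^k\in\Xi$. □

Let $K$ be the set of iterations at which a cut is added, and let

$$
D=\{z\in R^p\mid z\ge\underline\xi,\ \gamma(z)\le1\}.
$$

This set is bounded, since its points satisfy $0<z_j\le1/\prod_{l\ne j}\underline\xi_l$. The next lemma is the heart of the proof.

**LEMMA 3.2.** *We have $\gamma_k<1$ for $k\in K$, and*

$$
\sum_{k\in K}(1-\gamma_k)^p\ \le\ \operatorname{vol}D\ <\ \infty. \tag{3.3}
$$

*Proof.* For $k\in K$, Step 2 gives $\gamma_k<1$. The box $B_k=\{z\mid\xi^k\le z<\eta^k\}$ lies in $D$, and

$$
\operatorname{vol}B_k=\prod_{j=1}^p(1-\gamma_k)\eta_j^k=(1-\gamma_k)^p .
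$$

These boxes are pairwise disjoint. Indeed, a point $z\in B_i\cap B_k$ with $i<k$ would give $\xi^k\le z<\eta^i$, hence $\sum_j\xi^k_j/\eta^i_j<p$, whereas $\xi^k\in L_i$. Adding the volumes proves (3.3). □

We now obtain Theorem 3.2 of [8].

**THEOREM 3.3.** *Let $X$ be nonempty, compact and convex, and let the convex functions $f_j:R^n\to R$ be positive on $X$. For $0<\epsilon<1$, Algorithm OAM stops after finitely many iterations with a point $\xi^\epsilon\in\Xi$ such that*

$$
\sqrt[p]{1-\epsilon}\;h(\xi^\epsilon)\le h(\xi^*)\le h(\xi^\epsilon). \tag{3.4}
$$

*For $\epsilon=0$, either it stops and its last iterate is a global minimizer of* (MP), *or it generates an infinite sequence $\xi^k$ all of whose accumulation points are global minimizers of* (MP).

*Proof.* By (3.3), $\gamma_k\to1$ in any infinite run.

Let $\epsilon>0$. Then the test in Step 2 is eventually met. At that iteration $\gamma_k\ge\sqrt[p]{1-\epsilon}$, and (3.2) gives (3.4).

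Let $\epsilon=0$, and let $\tilde\xi\in\Xi_0$ be the last iterate of a finite run or an accumulation point of an infinite one. Then $\gamma(\tilde\xi)\ge1$, by the stopping test or by $\gamma_k\to1$, respectively. Also $h(\tilde\xi)\le h(\xi^*)$, by (3.2) and continuity. Thus $\tilde\xi$ is feasible and optimal for (MP). □

The guarantee passes directly to the original problem.

**COROLLARY 3.4.** *If OAM stops at iteration $k$ and $\hat x\in X$ attains the minimum defining $h(\xi^k)$, then $(1-\epsilon)g_0(\hat x)\le g_0(x^*)$.*

*Proof.* By (2.1), (3.2) and Theorem 2.1, $p\gamma_k\gamma(f(\hat x))\le h(\xi^k)\le p\mu$. Divide by $p$, take $p$th powers, and use $\gamma_k^p\ge1-\epsilon$. □

The proofs above use only that $X$ is nonempty and compact and that the $f_j$ are continuous and positive on it. Convexity serves to make each evaluation of $h$ a convex program.

## 4. Bound on the Number of Cuts

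In [8] the number of cuts is studied experimentally. Inequality (3.3) bounds it in terms of

$$
\rho=\prod_{j=1}^p\bar\xi_j=\frac{\min_l g_0(x^l)}{\prod_{j=1}^p f_j(x^j)}\ \ge\ 1,
$$

the ratio of the initial upper and lower bounds on the optimal value of (P).

**COROLLARY 4.1.** *Under the assumptions of Theorem 3.3, with $p\ge2$ and $0<\epsilon<1$, the number of cuts satisfies*

$$
|K|\ \le\ \Big(\frac p\epsilon\Big)^{p}\,\frac{\big((p-1)\ln\rho\big)^{p-1}}{(p-1)!}. \tag{4.1}
$$

*Proof.* For $k\in K$, Bernoulli's inequality gives $\gamma_k^p<1-\epsilon\le(1-\epsilon/p)^p$, so $1-\gamma_k>\epsilon/p$. By (3.3), $|K|\le(p/\epsilon)^p\operatorname{vol}D$.

To bound the volume, put $v_j=\ln(z_j/\underline\xi_j)$ for $z\in D$. Since $\prod_j\underline\xi_j=\rho^{-(p-1)}$, the point $(v_1,\dots,v_{p-1})$ lies in the simplex

$$
S=\Big\{v\in R^{p-1}\ \Big|\ v\ge0,\ \sum_{j=1}^{p-1}v_j\le(p-1)\ln\rho\Big\}.
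$$

For fixed $z_1,\dots,z_{p-1}$, the coordinate $z_p$ ranges over an interval of length at most $1/(z_1\cdots z_{p-1})$. As $dv_j=dz_j/z_j$, integration gives

$$
\operatorname{vol}D\le\operatorname{vol}S=\frac{((p-1)\ln\rho)^{p-1}}{(p-1)!}.\qquad\square
$$

For fixed $p$, the number of cuts is therefore bounded by a polynomial in $1/\epsilon$ and $\ln\rho$, with no other dependence on $X$, $n$ or the $f_j$. The bound does not count the work inside Step 1. Nor do we claim that its exponent is sharp: arguments that use curvature give smaller exponents for related cutting-plane methods [9]. For the vertex enumeration needed to implement Step 1, see [3, 8].

## References

1. Ararat, Ç., F. Ulus, and M. Umer (2023), Convergence Analysis of a Norm Minimization-Based Convex Vector Optimization Algorithm, arXiv:2302.08723.
2. Beckenbach, E. F. and R. Bellman (1961), *Inequalities*, Springer Verlag.
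3. Chen, P., P. Hansen, and B. Jaumard (1991), On-Line and Off-Line Vertex Enumeration by Adjacency Lists, *Oper. Res. Letters* **10**, 403–409.
4. Horst, R. and H. Tuy (1990), *Global Optimization: Deterministic Approaches*, Springer Verlag.
5. Kelley, J. E. (1960), The Cutting-Plane Method for Solving Convex Programs, *J. of SIAM* **8**, 703–712.
6. Konno, H. and T. Kuno (1992), Linear Multiplicative Programming, *Math. Programming* **56**, 51–64.
7. Kuno, T. and H. Konno (1991), A Parametric Successive Underestimation Method for Convex Multiplicative Programming Problems, *J. of Global Optimization* **1**, 267–285.
8. Kuno, T., Y. Yajima, and H. Konno (1993), An Outer Approximation Method for Minimizing the Product of Several Convex Functions on a Convex Set, *J. of Global Optimization* **3**, 325–335.
9. Pirani, F. M. (2026), DC Decompositions and Cutting-Plane Approximation: Geometry and Complexity, arXiv:2609.28319.
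10. Rashwan, A. (2026), Refined Outer-Approximation Algorithms for Monotonic Optimisation, arXiv:2608.13694.
11. Serrano, F., R. Schwarz, and A. Gleixner (2019), On the Relation between the Extended Supporting Hyperplane Algorithm and Kelley's Cutting Plane Algorithm, arXiv:1905.08157.
12. Tuy, H. (2000), Monotonic Optimization: Problems and Solution Approaches, *SIAM J. on Optimization* **11**, 464–494.
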